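# Computational Limits of Collaborative Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative causal discovery, $M$ entities with similar causal graphs on $n$ nodes share the atomic interventions needed to learn them. Addanki and Kasiviswanathan consider large clusters whose maximal ancestral graphs (MAGs) are within node-distance $\beta n$ of one another. They learn every graph to error $\beta n$ with few interventions per entity, provided that more than half of the graphs in the cluster are identical. We determine how far this proviso can be weakened on graphs of bounded degree.

With unbounded computation it can be dropped: logarithmically many interventions per entity give error $(1+\epsilon)\beta n$. In polynomial time it cannot. If the most common MAG is held by $\mu$ entities, then $O((1+n/\mu)\log(nM))$ interventions per entity suffice. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, for small constant $\epsilon$ a budget of $n^{1-\xi}/\mu$ does not suffice, for any $\xi>0$ and any polynomial number of entities. Under a local form of Unique Games hardness, we also show that $2$ is the optimal factor in the error for polynomial-time algorithms with a logarithmic budget.

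## 1 Introduction

Learning a causal graph on $n$ observed variables can take order $n$ atomic interventions. Addanki and Kasiviswanathan [AK21] showed that this cost can be shared when many entities, such as patients or factories, have similar graphs. Their algorithm first separates the entities into clusters of diameter at most $\beta n$. Within a cluster, each entity learns the neighborhood of one node, and a vote is taken at every node. The analysis needs one graph, the *dominant MAG*, to be held by a fraction $\gamma>1/2$ of the cluster. The vote then returns this graph, which is within $\beta n$ of every member.

This is a strong requirement, since entities can be similar without any two being identical. It also looks dispensable. If the entities held strings, we could take each coordinate from an independent random entity and obtain error $\beta n+O(\sqrt{n\log M})$. In a graph, however, each edge belongs to two neighborhoods, and neighborhoods taken from different entities need not fit together. We show that this obstacle is real, and that it is computational.

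### 1.1 Our Contributions

Let $\mu=\gamma M$ be the number of entities in a cluster that hold its dominant MAG. The table gives interventions per entity for constant degree, constant $\beta$, small constant $\epsilon$, and $Cn\log n\le M\le n^{O(1)}$ with $C$ a large constant.

| Error | Unbounded time | Polynomial time |
|---|---|---|
| $(1+\epsilon)\beta n$ | $O(\log n)$ | $O((1+n/\mu)\log n)$ suffice; **$n^{1-\xi}/\mu$ do not** |
| $(2-\epsilon)\beta n$, with $\mu=1$ | $O(\log n)$ | **$n^{c}$ do not suffice** (conditional) |
| $(2+\epsilon)\beta n$ | $1$ | $1$ |

Our main result is the lower bound in the first row (Theorem 4.1). It assumes only $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, and its exponent is optimal for every $\mu\le n$. It holds for a single known cluster of Markov equivalent MAGs of constant degree.

For $\mu=1$, an efficient algorithm needs almost as many interventions per entity as an entity working alone, although $O(\log n)$ carry enough information. In the worst case, efficient algorithms can divide the work only among entities with *identical* graphs.

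The second lower bound (Theorem 5.1) shows that the best factor in the error is $2$. It rests on a hypothesis about Unique Games stated in Section 5, and its $n^c$ form also uses the randomized Exponential Time Hypothesis (ETH).

The upper bounds (Theorem 3.1) are elementary, and we include them to show that the lower bounds are sharp. The two polynomial-time algorithms return mixed graphs that need not be MAGs. The lower bounds apply to arbitrary mixed graphs as outputs.

### 1.2 Related Work

The lower bound in [AK21] is $\Omega(1/\alpha)$ for separating clusters at distance $\alpha n$. It does not concern learning within a cluster, and we know of no earlier computational lower bound in this model. Sharing probes among players with equal or similar strings was studied in [AALPT08, AAAP06], and our algorithms use the same pattern of proposing candidates and selecting among them.

Structure learning is NP-hard without faithfulness [CHM04], and so is completing a partial ancestral graph under background knowledge [CCS26]. In our instances each graph is easy to learn from $n$ interventions, so the hardness comes from the budget. In this respect the result is closer to the computational sample complexity of [DGR99].

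Our reductions use probabilistically checkable proofs (PCPs) that hide their witness [KPT97, GOS24]. Park and Fan [PF26] recently gave zero-knowledge PCPs of quasilinear size. We need only witness indistinguishability, and we prove the required statement directly, without claiming it as an advance on PCPs. That proof follows the idea of building PCPs from leakage-resilient computation [IWY16, DF12]. Other borrowed ideas are credited where they are used.

## 2 Model and Problem Statement

**Notation.** Entity $i\in[M]$ has a DAG $\mathcal D_i$ on a common set $V$ of $n$ observed nodes and its own latents. Its MAG $\mathcal M_i$ joins two observed nodes if no set of observed nodes d-separates them. The edge is $u\to v$ if $u$ is an ancestor of $v$, and $u\leftrightarrow v$ if neither is an ancestor of the other. We write $\Delta$ for the maximum degree of the MAGs.

In a *mixed graph* $H$, each pair of nodes has one of four types: no edge, $\to$, $\leftarrow$ or $\leftrightarrow$. The neighborhood $N_H(u)$ lists the types of all pairs containing $u$, and $N_i(u)$ abbreviates $N_{\mathcal M_i}(u)$. The node-distance is
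$$d(H,H')=|\{u:N_H(u)\ne N_{H'}(u)\}|.$$

**Conditional Independence (CI) Tests.** Each entity's partial ancestral graph (PAG) and its observational CI tests are free. Once entity $i$ intervenes on $w$, any number of CI tests under $\mathrm{do}(w)$ may be run on it. As in [AK21], tests are exact and the distributions are faithful. A test therefore reports d-separation in $\mathcal D_i$ with the edges into $w$ removed.

One intervention on $u$ reveals its children in $\mathcal M_i$, and $\Delta+1$ interventions reveal $N_i(u)$ [AK21, Appendix B]. Algorithms may be adaptive and randomized, and each test takes unit time.

**Definition 2.1.** The entities form a *$(\beta,\mu)$-cluster* if $d(\mathcal M_i,\mathcal M_j)\le\beta n$ for all $i,j$, and some MAG is held by at least $\mu$ of them.

> **Assumption:** The entities form a $(\beta,\mu)$-cluster, with $\beta$ and $\mu$ known.
>
> **Access:** CI tests, with at most $q$ atomic interventions per entity.
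>
> **Goal:** Output mixed graphs $\widehat{\mathcal M}_i$ with small *error* $\max_i d(\widehat{\mathcal M}_i,\mathcal M_i)$.

With several clusters, one can first run the clustering algorithm of [AK21].

For $\beta\le1/2$, the benchmark $\beta n$ is asymptotically the best possible. Let all entities but one hold the same directed perfect matching, and let the last reverse each edge independently with probability $\beta-\epsilon$. Any guess for an edge on which that entity has not intervened is wrong with probability at least $\beta-\epsilon$. So $o(n)$ interventions leave error at least $(\beta-\epsilon-o(1))n$.

## 3 Causal Discovery without a Majority MAG

**Theorem 3.1.** Let $0<\epsilon\le1/12$, $0<\delta<1$ and $r=\lceil2\epsilon^{-2}\ln(2nM/\delta)\rceil$. On a $(\beta,\mu)$-cluster, each of the following can be achieved with probability $1-\delta$.

- **(a)** Error $2\beta n/(1-4\epsilon)$, in polynomial time, with $q=\lceil nr/M\rceil$.
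- **(b)** Error $(\beta+4\epsilon)n$, with MAGs as outputs, in unbounded time, with $q=(\Delta+1)(\lceil nr/M\rceil+r)$.
- **(c)** Error $(\beta+5\epsilon)n$, in polynomial time, with $q=\lceil nr/\mu\rceil+2(\Delta+1)r$.

**Overview of the Algorithms.** For (a), we vote on each pair of nodes. For (b), we estimate the distribution of neighborhoods at each node and search for a list of MAGs with the same statistics. Each entity then selects a nearby member of the list. For (c), we build the list by voting within groups of nearly identical entities. The proof is in Appendix A.

## 4 Lower Bound on the Number of Interventions

**Theorem 4.1.** There are absolute constants $\epsilon_0>0$ and $\Delta_0$ with the following property. Fix a rational $\beta\in(0,1/2]$ and $\xi>0$. Let $M,\mu,q$ be positive integer functions of $n$ with
$$\mu\le M\le n^{O(1)},\qquad \mu q\le n^{1-\xi}.$$
Suppose that a polynomial-time algorithm, using $q$ interventions per entity, achieves error $(1+\epsilon_0)\beta n$ with probability $2/3$ on every $(\beta,\mu)$-cluster of $M$ Markov equivalent MAGs of degree at most $\Delta_0$. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$.

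**Outline of the Lower Bound.** We write a randomized proof of an NP statement into each entity's graph, with nodes playing the role of the verifier's checks. Two valid proofs agree on a predictable fraction of the checks. An output can match this agreement only by satisfying almost all checks, so an accurate algorithm must produce a nearly valid proof.

Each group of $\mu$ entities holds an independent proof, and too little of any one proof is read to reveal which witness was used. We show that producing a proof in these circumstances is as hard as SAT. The four intermediate results below are proved in Appendix B.

### 4.1 From Constraint Systems to Clusters

We first need many independently adjustable edges inside one Markov equivalence class.

**Lemma 4.2.** Let $G$ be a graph of maximum degree at most $D$ with no cycle of length at most $D+1$. In polynomial time one can orient $G$ and associate to each $x\in\{0,1\}^{E(G)}$ a DAG with observed nodes $V(G)$, such that the following hold.

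1. In its MAG, an edge $e$ of $G$ follows the orientation if $x_e=1$ and is bidirected if $x_e=0$. The types of all other pairs do not depend on $x$. The degree is at most $(D+1)^{2D}$.
2. The PAG and the observational tests do not depend on $x$. Tests under $\mathrm{do}(w)$ depend only on the bits $x_e$ with $w\in e$. All of these are computable in polynomial time from $G$ and the stated bits.

A *system* of arity $k$ is a list of $m$ checks on Boolean variables. Check $c$ reads a nonempty set $S_c$ of at most $k$ variables and accepts the patterns in $A_c\subseteq\{0,1\}^{S_c}$. When all $|A_c|\ge2$, define
$$W=\frac1m\sum_c\frac1{|A_c|}\le\frac12,\qquad \mathrm{wt}(y)=\frac1m\sum_{c\text{ satisfied by }y}\frac1{|A_c|}.$$

**Definition 4.3.** A random assignment $Y$ is *$(\eta,b)$-masked* if it is a function of independent random *seeds* such that:

- each check $c$ is attached to at most $k$ seeds, which determine $Y|_{S_c}$;
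- each seed is attached to at most $b$ checks;
- for all but $\eta m$ checks, $Y|_{S_c}$ is uniform on $A_c$.

**Proposition 4.4.** Fix $k$, a rational $\eta\in(0,1/20)$ and a rational $\beta\in(0,1/2]$. Given a system of arity $k$ with all $|A_c|\ge2$, a randomized polynomial-time procedure constructs two polynomial-time maps:

- an encoder taking each assignment $y$ to a DAG on $n=\Theta(m)$ observed nodes, whose MAG $\mathcal M_y$ has degree bounded in terms of $k$ and $\eta$;
- a decoder taking each mixed graph $H$ to an assignment $y_H$.

The MAGs share a known PAG, and each intervention can be simulated efficiently from $k$ bits of $y$. With probability $0.99$, the construction also has the following properties as $m\to\infty$. Let $Y_1,Y_2,\dots$ be polynomially many independent $(\eta,b)$-masked assignments, where $b\log m=o(m)$.

1. With probability $1-o(1)$, the MAGs $\mathcal M_{Y_j}$ have pairwise distance at most $\beta n$.
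2. Let $H$ be the output of any procedure that learns about the seeds of $Y_1$ only through $t$ interventions, where $tb=o(m)$. With probability $1-o(1)$,
$$d(H,\mathcal M_{Y_1})\ \ge\ \frac{1-\mathrm{wt}(y_H)-5\eta}{1-W+4\eta}\,\beta n. \tag{1}$$

### 4.2 Proofs That Hide Their Witness

Call a system *$k_0$-bounded* if it has arity $k_0$ and each variable occurs in at most $k_0$ checks. The next lemma gives proofs that stay hidden from a reader of almost linearly many bits. It starts from not-all-equal 3SAT (NAE-3SAT).

**Lemma 4.5.** There are constants $k_0$ and $\kappa>0$ such that the following holds. Given an NAE-3SAT instance with $s$ variables and clauses in total, and an $L$-bit prime $p\equiv3\pmod4$, one can construct a $k_0$-bounded system $\Phi$ with between $L$ and $L(s\log L)^{O(1)}$ checks, such that:

1. from a solution $w$, one can sample a satisfying assignment $\pi\sim\Pi_w$ of $\Phi$;
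2. from any assignment violating less than a $\kappa$ fraction of $\Phi$, one can compute a solution;
3. for any solutions $w^0,w^1$, adaptively reading $t$ bits distinguishes $\Pi_{w^0}$ from $\Pi_{w^1}$ with advantage at most $2^{t+1}p^{-1/4}$.

The construction and the procedures in (1) and (2) take time polynomial in $s$ and $L$.

We ignore the exponentially small error of sampling uniform elements with fair coins.

**Lemma 4.6.** For each $k_0$ there are constants $k,h$ such that a $k_0$-bounded system $\Phi$ can be converted in polynomial time to a system $\Psi$ of arity $k$, with $h$ times as many checks and all $|A_c|\ge2$, such that:

1. each satisfying assignment $\pi$ of $\Phi$ gives a $(0,O(1))$-masked assignment of $\Psi$, each bit of which is computed from uniform seeds and at most $k_0$ bits of $\pi$;
2. an assignment violating a fraction $\nu$ of $\Psi$ gives, in polynomial time, one violating at most a fraction $h\nu$ of $\Phi$.

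### 4.3 Proof of Theorem 4.1

Take $\kappa,k,h$ from the two lemmas, and choose a rational $\eta<1/20$ with $11\eta2^kh<\kappa$. Let $\epsilon_0=\eta$, and let $\Delta_0$ be the degree bound of Proposition 4.4. Suppose the algorithm $\mathcal A$ exists. We stop it if it ever exceeds its time or intervention budget.

**The experiment.** Let $\varphi_0,\varphi_1$ be Boolean formulas of length $\ell$, listed in lexicographic order. The standard reductions give an NAE-3SAT instance of size $s=\ell^{O(1)}$ for their disjunction. A satisfying assignment of either formula gives a solution, and a solution gives a satisfying assignment of one of them, both in polynomial time.

Apply Lemma 4.5 with $L=\ell^C$, then Lemma 4.6, then Proposition 4.4. Since $n\le L(\ell\log L)^{O(1)}$, a large enough constant $C$ gives
$$\mu q\le n^{1-\xi}=o(L).$$

Given a solution $w$, divide the $M$ entities into groups of size $\mu$, the last possibly smaller. For group $j$, draw $\pi_j\sim\Pi_w$ and mask it with fresh seeds to obtain $Y_j$. Give all members of the group the DAG encoding $Y_j$. Run $\mathcal A$, and let $H$ be its output for an entity in the first group. Finally, decode $y_H$ using Lemmas 4.6(2) and 4.5(2). The experiment takes polynomial time.

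**It finds a solution.** Condition on the $\pi_j$ and apply Proposition 4.4 with $t=\mu q$ and $b=O(1)$. With probability at least $0.99\cdot\frac23-o(1)\ge0.6$, the entities form a $(\beta,\mu)$-cluster, $\mathcal A$ succeeds, and (1) holds. In that case
$$1-\mathrm{wt}(y_H)-5\eta\le(1+\eta)(1-W+4\eta)\le1-W+6\eta,$$
so $W-\mathrm{wt}(y_H)\le11\eta$. Since $|A_c|\le2^k$, the assignment $y_H$ violates at most an $11\eta2^k$ fraction of $\Psi$. By the choice of $\eta$, the decoding returns a satisfying assignment of $\varphi_0$ or of $\varphi_1$.

**Its output barely depends on $w$.** The experiment reads $O(\mu q)=o(L)$ bits of each $\pi_j$ and does not otherwise use $w$. Replace the proofs one at a time by proofs drawn from another solution. By Lemma 4.5(3), the output distribution changes in total variation by at most $M2^{o(L)}p^{-1/4}=o(1)$.

**From this to SAT.** We combine the disjunction trick of [FS90] with the tournament argument of [Ko83]. Fix one satisfying assignment for each satisfiable formula of length $\ell$. Say that $\varphi$ *unlocks* $\varphi'$ if the experiment on this pair, started from the assignment of $\varphi$, satisfies $\varphi'$ with probability at least $1/4$.

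For large $\ell$, one formula in every such pair unlocks the other. To see this, start from the assignment of $\varphi_0$. If the output satisfies $\varphi_1$ with probability at least $0.3$, then $\varphi_0$ unlocks $\varphi_1$. Otherwise it satisfies $\varphi_0$ with probability at least $0.3$. It still does so with probability at least $0.3-o(1)$ when started from $\varphi_1$, so $\varphi_1$ unlocks $\varphi_0$.

By averaging, every nonempty set of satisfiable formulas has a member that unlocks at least half of the others. Repeatedly select such a member, and remove it together with those it unlocks. After at most $\ell+1$ selections, no formula remains.

The advice consists of the selected formulas and their assignments, the prime $p$, and the polynomially many relevant values of $M,\mu,q$. On an input that is not itself selected, run the experiment with each selected formula. Accept if some run produces a satisfying assignment of the input. This never accepts an unsatisfiable formula, and it accepts a satisfiable one with probability at least $1/4$. Amplifying and fixing the coins gives $\mathrm{SAT}\in\mathsf{P/poly}$. ∎

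## 5 Lower Bound on the Approximation Factor

The constant $\epsilon_0$ above is very small. Inequality (1) gives a factor close to $2$ if every check accepts just two patterns and it is hard to satisfy even a small fraction of the checks. We obtain such systems from Unique Games.

A *unique game* is a simple bipartite graph with a permutation $\sigma_{vw}$ of $[R]$ on each edge. A labeling $\lambda$ satisfies the edge if $\lambda(v)=\sigma_{vw}(\lambda(w))$.

**Hypothesis (Local Unique Games).** For all $k$ and $\zeta>0$, there are a constant $R\ge1/\zeta$ and a polynomial-time map from systems $\Phi$ of arity $k$ to unique games over $[R]$, with the following properties.

- If no assignment satisfies more than half of $\Phi$, then no labeling satisfies more than a $\zeta$ fraction of the edges.
- The map supplies each vertex with a rule computing its label from $O(1)$ variables of $\Phi$. On any satisfying assignment, these labels satisfy a $1-\zeta$ fraction of the edges.

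Without the local rules, this is Khot's Unique Games Conjecture, for which a proof is given in the preprint [OAI26]. That reduction starts from Håstad's parity equations and labels each vertex using constantly many of their variables, so it appears to give the hypothesis as stated. Locality is not part of the theorem stated there, and we have not re-proved it. We therefore keep it as a hypothesis, used only for the results of this section.

**Theorem 5.1.** Assume Local Unique Games. For every $\epsilon\in(0,1)$ there are $\Delta$ and $c>0$ such that the following holds for every rational $\beta\in(0,1/2]$ and every polynomial $M=M(n)$. Suppose a polynomial-time algorithm achieves error $(2-\epsilon)\beta n$ with probability $2/3$ on $(\beta,1)$-clusters of degree at most $\Delta$, using $q$ interventions per entity.

- If $q=O(\log n)$, then $\mathsf{NP}=\mathsf{RP}$.
- If $q\le n^c$, then 3SAT on $v$ variables has a randomized algorithm running in time $2^{o(v)}$, contrary to randomized ETH.

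The proof is in Appendix C. By Theorem 3.1(a), the factor $2$ cannot be raised.

## 6 Conclusion

The majority assumption of [AK21] can be replaced by a count. If about $n$ entities share a MAG, whatever fraction of the cluster they form, then error close to $\beta n$ is attainable efficiently with a logarithmic budget. If only $n^{1-\xi}$ do, it is not, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

Our hard instances have a very large constant degree and use latents, and the bounds concern access through CI tests. We leave open whether the same gap occurs under causal sufficiency, and whether the efficient algorithms can always return MAGs.

---

# Appendix

## A Missing Details from Section 3

**Helper Routines.** To *distribute* the nodes, put the entities in a random cyclic order and give successive nodes to successive blocks of $\min(r,M)$ entities. Each block is a uniform sample, and each entity receives at most $\lceil nr/M\rceil$ nodes.

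To *select* from a list of at most $M$ graphs, an entity learns its neighborhoods at $r$ fresh random nodes and takes the graph with the fewest disagreements. If all estimated distances are accurate to $\epsilon n$, this loses at most $2\epsilon n$ against the best graph on the list.

Each algorithm below estimates at most $3n^2M^2$ frequencies. By Hoeffding's inequality, each estimate is off by more than $\epsilon$ with probability at most $2e^{-2r\epsilon^2}$. We may therefore assume that all are accurate.

Let $p_u$ be the distribution of $N_j(u)$ for a uniform entity $j$. For every entity $i$,
$$\sum_u\bigl(1-p_u(N_i(u))\bigr)=\frac1M\sum_jd(\mathcal M_i,\mathcal M_j)\le\beta n. \tag{2}$$

**Proof of Theorem 3.1(a).** Distribute the nodes and let each entity intervene on those it receives. This estimates the frequency of each directed edge to within $\epsilon$. The PAGs give the frequency of adjacency exactly, so all four types are estimated to within $2\epsilon$. For each pair, output the type with the largest estimate.

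If the output differs from $\mathcal M_i$ on a pair, the type of that pair in $\mathcal M_i$ has frequency at most $1/2+2\epsilon$. Every incorrect node thus contributes at least $1/2-2\epsilon$ to (2), which gives the bound. ∎

**Proof of Theorem 3.1(b).** Distribute the nodes and learn full neighborhoods, estimating every value of $p_u$ to within $\epsilon$. By exhaustive search, find $M$ MAGs whose neighborhood frequencies are within $\epsilon$ of the estimates. The true MAGs form one such list.

The frequencies of the list found are within $2\epsilon$ of $p_u$. By (2), its average distance from any $\mathcal M_i$ is at most $(\beta+2\epsilon)n$. Each entity now selects from the list. ∎

**Proof of Theorem 3.1(c).** All entities learn their neighborhoods at the same $r$ random nodes. Group together the entities with identical answers. Every group has diameter at most $\epsilon n$, and the holders of the dominant MAG lie in one group.

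Run (a) inside each group of size at least $\mu$. One of the resulting graphs is within $3\epsilon n$ of the dominant MAG, and hence within $(\beta+3\epsilon)n$ of every entity. Each entity now selects from these graphs. ∎

## B Missing Details from Section 4

### B.1 Proof of Lemma 4.2

The construction uses the fact that edges of a bidirected graph can be oriented along inclusions of neighborhoods [DR08].

Color $G$ properly with $D+1$ colors and orient each edge toward the larger color. Write $u\preceq v$ if there is a directed path, possibly empty, from $u$ to $v$. Such a path has at most $D$ edges. By the assumption on cycles, the ends of a directed path with at least two edges are not adjacent in $G$.

Let $B$ join two distinct nodes when they have a common lower bound under $\preceq$. Each node has at most $(D+1)^D$ nodes below it and at most as many above it. So $B$ has degree at most $(D+1)^{2D}$.

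The DAG has one latent common parent for each edge of $B$. It also has the edge $u\to v$ whenever $u\prec v$, except when $uv\in E(G)$ and $x_{uv}=0$. By the observation on paths, these directed edges are transitively closed.

**Claim.** Observed nodes $u,v$ are d-connected given $Z$ if and only if $B$ has a path between them with interior in $Z$. Under $\mathrm{do}(w)$, the same holds with $Z\setminus\{w\}$ in place of $Z$, after deleting the edges of $B$ between $w$ and its non-children.

We use the standard walk form of d-connection: there is a walk whose colliders are in $Z$ and whose non-colliders are not.

Cut such a walk at its colliders. Each piece has the form $u'\leftarrow\cdots\leftarrow t\to\cdots\to v'$, where either side may be empty. If $t$ is observed, it is a common lower bound of $u'$ and $v'$. If $t$ is latent, its children have a common lower bound, and so do $u'$ and $v'$. The ends of each piece are therefore equal or adjacent in $B$.

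Under $\mathrm{do}(w)$, the node $w$ is never a collider. A piece with $w$ as an end is then a directed path out of $w$, so its other end is a child of $w$. This proves one direction of the claim.

Conversely, replace each edge of a path in $B$ by the two edges through its latent. Under $\mathrm{do}(w)$, use the directed edge for an edge at $w$. All interior observed nodes become colliders in $Z$, which proves the claim.

By the claim, the MAG has skeleton $B$ and is Markov equivalent to $B$ with all edges bidirected. By transitivity, its directed edges are exactly those of the DAG between observed nodes. This gives (1) and the assertions about tests.

The PAG is also explicit. If the closed neighborhood of $u$ in $B$ is not contained in that of $v$, an unshielded collider forces an arrowhead at $u$ on the edge $uv$. Otherwise the mark is a circle, because the argument above also applies to the DAG whose only edge between observed nodes is $u\to v$. ∎

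### B.2 Proof of Proposition 4.4

We use a sparse consistency graph on the checks, in the spirit of [FGLSS96, Tre01].

**The graph.** Choose $\theta>0$ with $1/\theta$ an integer and $(102k+200)\theta\le\eta$. Put $\lambda=3/\theta^2$ and $D=k\lambda/\theta$, and let $T$ be a sufficiently large constant multiple of $1/\theta$. Create $T$ nodes for each check, giving $n_0=Tm$ nodes. Write $c(u)$ for the check of node $u$.

For a variable $z$, let $O_z$ be the set of nodes whose checks read $z$. Then $\sum_z|O_z|\le kn_0$. Independently join each pair in $O_z$ by an edge *tagged $z$* with probability $\lambda/|O_z|$.

Call $z$ *bad* if two disjoint subsets of $O_z$ of size $\theta|O_z|$ have no edge tagged $z$ between them. This has probability at most
$$4^{|O_z|}e^{-\lambda\theta^2|O_z|}\le e^{-T}\le\theta.$$

Call a node *bad* if its degree exceeds $D$, or if it lies on a cycle of length at most $D+1$. Parallel edges count as a cycle. The first event has probability at most $\theta$ by Markov's inequality. The expected number of cycles of length $j$ through a node is at most $(k\lambda)^j/T$, so for large $T$ the second event also has probability at most $\theta$.

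Delete all edges at bad nodes to obtain $G$. Let $X$ consist of the bad nodes and the sets $O_z$ for bad $z$. Then $\mathbb E|X|\le(k+2)\theta n_0$. With probability $0.99$ we have $|X|\le100(k+2)\theta n_0$, and we assume this from now on.

Call $u$ *complete* if it meets an edge of $G$ with each tag in $S_{c(u)}$. Suppose $z$ is not bad. The non-bad nodes of $O_z$ that have no edge tagged $z$ in $G$ spanned no such edge before the deletion, so there are fewer than $2\theta|O_z|$ of them. Hence at most $|X|+2k\theta n_0\le\eta n_0$ nodes are incomplete.

**The encoder.** Given $y$, put the bit $y_z$ on every edge tagged $z$ and apply Lemma 4.2. The neighborhood of $u$ and all tests under $\mathrm{do}(u)$ depend only on $y|_{S_{c(u)}}$. Add isolated nodes until there are
$$n=\lceil(1-W+3\eta)n_0/\beta\rceil$$
in total. This is possible because $1-W\ge1/2\ge\beta$. For large $m$,
$$(1-W+3\eta)n_0\le\beta n\le(1-W+4\eta)n_0. \tag{3}$$

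**The decoder.** Call $u$ *valid in $H$* if it is complete and the types in $H$ of its $G$-edges encode some pattern $a_u\in A_{c(u)}$. Set $(y_H)_z$ to the majority of $a_u(z)$ over the valid nodes $u\in O_z$, breaking ties arbitrarily.

Valid nodes are not bad, and two valid nodes joined by an edge agree on its tag. So if $z$ is not bad, its minority has fewer than $\theta|O_z|$ nodes. It follows that $y_H$ satisfies the checks of all but $|X|+k\theta n_0\le\eta n_0$ valid nodes.

**Property 1.** For $i\ne j$, the fraction of checks on which $Y_i$ and $Y_j$ agree has mean at least $W-2\eta$. A seed attached to $b'$ checks affects this fraction by at most $b'/m$. The squares of these effects sum to at most $2kb/m$.

By McDiarmid's inequality, the fraction falls below $W-3\eta$ with probability at most $\exp(-\eta^2m/(kb))=m^{-\omega(1)}$. Nodes of agreeing checks have equal neighborhoods, so (3) and a union bound give the property.

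**Property 2.** Whenever the procedure intervenes on $u$ in an entity encoding $Y_1$, reveal to it all seeds attached to $c(u)$. Condition on its final view, which fixes $H$. The unrevealed seeds remain independent with their original distributions. Among the $n_0$ nodes, set aside:

- the at most $\eta n_0$ incomplete nodes;
- the at most $\eta n_0$ nodes of checks on which $Y_1$ is not uniform;
- the at most $\eta n_0$ valid nodes whose checks $y_H$ violates;
- the at most $Ttkb=o(n_0)$ nodes of checks attached to a revealed seed.

A remaining node $u$ is correct in $H$ only if it is valid and $Y_1|_{S_{c(u)}}=a_u$. For a valid node this event has probability $1/|A_{c(u)}|$. The number of such events therefore has mean at most $\mathrm{wt}(y_H)n_0$. By McDiarmid's inequality, it exceeds its mean by $\eta n_0$ with probability $o(1)$.

So with probability $1-o(1)$, at most $(\mathrm{wt}(y_H)+5\eta)n_0$ of the $n_0$ nodes are correct. Together with (3), this gives (1). ∎

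### B.3 Proof of Lemma 4.5

**Quadratic equations.** We express the instance over $\mathbb F_p$ as $s$ equations
$$Q_j(x)=x_j^2-\psi_j(x_1,\dots,x_{j-1})=0.$$
The original variables come first and have $\psi_j=1$. A clause with signed literals $l_1,l_2,l_3$ receives a new variable, with
$$\psi_j=(1-l_1l_2-l_2l_3-l_1l_3)/2.$$
This equals $1$ if the literals are not all equal, and $-1$ otherwise. Since $-1$ is not a square in $\mathbb F_p$, the zeros of $Q=(Q_1,\dots,Q_s)$ lie in $\{\pm1\}^s$ and project onto the NAE solutions. We extend each solution $w$ to a zero of $Q$ by appending ones.

**Hiding the solution.** Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ in $2s+1$ variables. Choose

- $a\in\mathbb F_p^{2s+1}$ uniformly;
- $P\in\mathcal P_3^s$ uniformly subject to $P(a)=w$;
- $R\in\mathcal P_6^s$ uniformly subject to $R(a)=0$.

Put $R'=Q(P)-R$. These objects pass the three tests
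$$Q(P)=R+R',\qquad R(a)=0,\qquad R'(a)=0. \tag{4}$$
Conversely, for any objects passing (4), the vector $P(a)$ is a zero of $Q$. No single test involves both $a$ and $P$.

**The system $\Phi$.** We use three standard results.

- **Codes [Spi96].** There are systematic binary codes of constant rate with linear-size encoding circuits and polynomial-time decoding from a constant fraction $\delta_0$ of errors.
- **PCPs of proximity [BS08, Din07].** Fix $\delta>0$. A circuit of size $S$ can be converted in polynomial time to a system of constant arity with $S(\log S)^{O(1)}$ checks, on its inputs and auxiliary variables. Every accepted input extends in polynomial time to a satisfying assignment. Every assignment whose input part is $\delta$-far from all accepted inputs violates a constant fraction of the checks.
- **Bounding occurrences [PY91].** Replace each variable by one copy per occurrence, joined by equality checks along an expander. This makes a constant-arity system bounded and increases its size by a constant factor. Majority decoding increases the violated fraction by at most a constant factor.

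Pad $a,P,R,R'$ to a common length and encode each separately. For each test in (4), take a circuit verifying that its two or three input words encode objects that pass the test. With fast arithmetic modulo $p$, these circuits have size $L(s\log L)^{O(1)}$.

Apply the PCP of proximity to each circuit with $\delta=\delta_0/3$, sharing the four input words. Repeat checks so that the three systems each have at least $L$ checks and have sizes within a factor of two. Take their union and bound the occurrences. This defines $\Phi$ and $\Pi_w$, and proves (1).

If an assignment violates a small enough constant fraction of $\Phi$, then the input of each circuit is $\delta$-close to an accepted input. Each of its words is then $\delta_0$-close to the corresponding codeword. Decoding the four words gives objects that pass all of (4), which proves (2).

For (3), we need the following claim.

**Claim B.1.** Let $a\ne a'$, and let $\mathcal V\subset\mathcal P_6$ consist of the polynomials vanishing at both points. Let $P\in\mathcal P_3^s$ be uniform subject to $P(a)$ and $P(a')$ being prescribed zeros of $Q$. Then $Q(P)\in\mathcal V^s$, and every nontrivial additive character $\chi$ of $\mathcal V^s$ satisfies $|\mathbb E\chi(Q(P))|\le p^{-1/2}$.

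*Proof.* The character is given by a nonzero linear functional $\Lambda=(\Lambda_1,\dots,\Lambda_s)$. The function $\Lambda(Q(P))$ has degree at most two on an affine space. By the quadratic Gauss sum bound, it suffices to show that it is not constant.

Suppose it is constant, and let $j$ be the largest index with $\Lambda_j\ne0$. Let $I\subset\mathcal P_3$ consist of the polynomials vanishing at $a$ and $a'$. Fix $P$ and replace $P_j$ by $P_j\pm U$, for $U\in I$. The earlier equations are unaffected, so $\Lambda_j(U^2\pm2UP_j)=0$. By polarization, $\Lambda_j$ vanishes on $UP_j$ and on $UU'$ for all $U,U'\in I$. We show that these polynomials span $\mathcal V$, which is a contradiction.

Change coordinates so that $a=0$ and $a'=(1,0,\dots,0)$. Put $\gamma_1=X_1(X_1-1)$ and $\gamma_i=X_i$ for $i\ge2$. Then $\mathcal V$ is spanned by polynomials of degree at most six that are nonempty products of the $\gamma_i$, possibly multiplied by $X_1$.

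A product containing at least two $\gamma$-factors has the form $\gamma_i\gamma_{i'}$ times affine linear factors. Distribute those factors between $\gamma_i$ and $\gamma_{i'}$ so that each part has degree at most three. This writes the product as $UU'$.

The remaining products are spanned by $\gamma_iX_1$ and $\gamma_i(1-X_1)$, both of which lie in $I$. We have $P_j\in P_j(a)(1-X_1)+P_j(a')X_1+I$. Therefore, modulo the span of the products $UU'$,
$$\gamma_iX_1P_j\equiv P_j(a')\,\gamma_iX_1,\qquad \gamma_i(1-X_1)P_j\equiv P_j(a)\,\gamma_i(1-X_1).$$
Both coefficients are $\pm1$, so these polynomials lie in the span as well. ∎

**Proof of (3).** We may assume that the reader is deterministic. Every bit of $\pi$ is a function of $(P,R)$, of $(a,R)$, or of $(a,R')$. The indicator of a fixed sequence of answers therefore factors as
$$f_1(P,R)\,f_2(a,R)\,f_3(a,Q(P)-R),$$
with each $f_i$ taking values in $\{0,1\}$.

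Relative to uniform $(a,P,R)$, the distribution for $w^\sigma$ has density
$$\nu_\sigma(a)=p^{2s}\,\mathbf 1[P(a)=w^\sigma,\ R(a)=0].$$
Put $\nu=\nu_0-\nu_1$, and let $\Gamma$ be the difference between the two probabilities of the answer sequence. As in [BNS92], Cauchy–Schwarz over $(P,R)$ removes $f_1$:
$$\Gamma^2\le\mathbb E_{a,a'}\,\mathbb E_{P,R}\bigl[F_2(R)\,F_3(Q(P)-R)\,\nu(a)\nu(a')\bigr],$$
where $F_i(\cdot)=f_i(a,\cdot)f_i(a',\cdot)$. The terms with $a=a'$ contribute at most $p^{-(2s+1)}\cdot2p^{2s}=2/p$.

For $a\ne a'$, the inner expectation is $E_{00}-E_{01}-E_{10}+E_{11}$. Here $E_{\sigma\tau}$ is the mean of $F_2(R)F_3(Q(P)-R)$ when $R$ is uniform in $\mathcal V^s$ and, independently, $P$ is uniform subject to $P(a)=w^\sigma$ and $P(a')=w^\tau$. Fourier expansion on $\mathcal V^s$ gives
$$E_{\sigma\tau}=\sum_\chi\widehat F_2(\chi)\,\widehat F_3(\chi)\,\mathbb E\chi(Q(P)).$$

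The trivial character contributes equally to all four terms, so it cancels. By Claim B.1, Cauchy–Schwarz and Parseval, the other characters contribute at most $p^{-1/2}$ to each. Hence $\Gamma^2\le2/p+4p^{-1/2}$, and $|\Gamma|\le3p^{-1/4}$. Summing over the at most $2^t$ answer sequences and halving gives (3). ∎

### B.4 Proof of Lemma 4.6

We use Kilian's randomization [Kil88]. Write each variable as $z=z'\oplus z''$, where the *shares* $z',z''$ are new variables.

By Barrington's theorem [Bar89], there is a constant $g\ge2$ with the following property. For each check of $\Phi$, there are shares $s_1,\dots,s_g$ of its variables and maps $\sigma_j:\{0,1\}\to S_5$ such that the check holds exactly when $\sigma_1(s_1)\cdots\sigma_g(s_g)=1$.

For each check, introduce elements $r_1,\dots,r_{g-1},t_1,\dots,t_g$ of $S_5$, each coded by seven bits, and put $r_0=r_g=1$. Replace the check by the $h=g+1$ checks
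$$t_j=r_{j-1}^{-1}\sigma_j(s_j)\,r_j\quad(1\le j\le g),\qquad t_1\cdots t_g=1,$$
which also reject invalid codes. If all of them hold, the product telescopes and the original check holds for the values $z'\oplus z''$. This proves (2).

For (1), use one seed per original variable, namely a uniform bit $z'$. Use one seed per original check, namely a uniform tuple $(r_1,\dots,r_{g-1})$. These seeds and $\pi$ determine everything else.

The accepted patterns of the $j$-th new check correspond bijectively to the choices of $(s_j,r_{j-1},r_j)$, which are uniform. Those of the last check correspond to the choices of $(t_1,\dots,t_{g-1})$. These are also uniform, since for fixed shares they are in bijection with $(r_1,\dots,r_{g-1})$.

Attach each new check to the seed of its original check and to the seeds of that check's variables. Each check then has at most $k_0+1$ seeds, and each seed has at most $k_0h$ checks. ∎

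## C Missing Details from Section 5

We use two known results.

**Zero-knowledge PCPs** ([GOS24], Theorem 2, with its black-box simulator). A 3CNF formula $\varphi$ of length $\ell$ can be mapped in polynomial time to a system $\Phi$ of constant arity with the following properties. If $\varphi$ is unsatisfiable, no assignment satisfies more than half of $\Phi$. If $\varphi$ is satisfiable, there is a distribution $\Pi$ on satisfying assignments of $\Phi$ such that the joint distribution of any $\ell$ specified bits can be sampled in polynomial time from $\varphi$ alone.

**Random subcubes** ([MOO10, BK09]; in this form, [Sve12], Theorem 4.1). Form a subcube of $\{0,1\}^R$ by taking a uniform point and freeing $\lceil\theta R\rceil$ independently chosen random coordinates. For every $\theta>0$ there are $\tau>0$ and integers $t,d$, independent of $R$, with the following property. Suppose $f_1,\dots,f_t:\{0,1\}^R\to\{0,1\}$ have mean at least $\theta$, and no coordinate has degree-$d$ influence above $\tau$ in two of them. Then the probability that they all vanish on the subcube is at most $\theta$. Also, the degree-$d$ influences of a Boolean function sum to at most $d$.

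The next lemma is the test of Bansal and Khot [BK09]. We repeat its analysis to record that it is local.

**Lemma C.1.** Assume Local Unique Games and fix $\eta\in(0,1/20)$. A system $\Phi$ of constant arity can be mapped in polynomial time to a system $\Psi_0$ of constant arity in which every check accepts exactly two patterns, complementary to each other, such that:

1. every satisfying assignment $\pi$ of $\Phi$ gives an assignment satisfying a $1-\eta$ fraction of $\Psi_0$, each bit of which is computed from $O(1)$ bits of $\pi$;
2. if no assignment satisfies more than half of $\Phi$, then none satisfies more than an $\eta$ fraction of $\Psi_0$.

*Proof.* Put $\theta=\eta/3$ and take $\tau,t,d$ as above. Form the unique game with
$$\zeta<\min\{\theta/t,\ \theta\tau^2/(td)^2\}.$$
Each right vertex $w$ receives a table $F_w:\{0,1\}^R\to\{0,1\}$. We use one variable for each complementary pair of inputs, so that $F_w(\bar z)=1-F_w(z)$ always holds.

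A check chooses a left vertex $v$ in proportion to its degree, $t$ independent random neighbors $w_j$, and a random subcube. It requires the values $F_{w_j}(z\circ\sigma_{vw_j})$ to be equal for all $j$ and all $z$ in the subcube. The graph is simple and the subcube contains no complementary pair, so exactly two complementary patterns are accepted.

We list the checks with multiplicities proportional to their probabilities. Rounding the multiplicities to a polynomial total changes every satisfied fraction by $o(1)$. We absorb this by running the argument with a slightly smaller $\eta$.

For (1), set $F_w(z)=z_{\lambda(w)}$, where $\lambda$ is the local labeling. The check passes if its $t$ edges are satisfied and coordinate $\lambda(v)$ is not freed. This fails with probability at most $t\zeta+2\theta\le\eta$.

For (2), suppose that more than a $3\theta$ fraction of the checks pass. Then for at least a $\theta$ fraction of the tuples $(v,w_1,\dots,w_t)$, the check passes with probability above $2\theta$. All tables have mean $1/2$. Apply the subcube theorem to the permuted tables and to their complements. It follows that two of them share a coordinate of degree-$d$ influence above $\tau$.

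Label each $w$ by a random one of its at most $d/\tau$ influential coordinates, or arbitrarily if it has none. Label each $v$ by transporting the label of a random neighbor. In expectation this satisfies at least a $(\theta/t^2)(\tau/d)^2>\zeta$ fraction of the edges, which is a contradiction. ∎

**Proof of Theorem 5.1.** We may take $\epsilon$ rational. Let $\eta=\epsilon/30$. Given $\varphi$ of length $\ell$, form the zero-knowledge system $\Phi$ and then $\Psi_0$. Let $\Psi$ consist of $\ell$ disjoint copies of $\Psi_0$, with $m$ checks in total, and apply Proposition 4.4. Here $W=1/2$ and $n\le\ell^C$ for a constant $C$ and large $\ell$. Set $c=1/(4C)$, so that $q\le\ell^{1/4}$ in both cases of the theorem.

Suppose $\varphi$ is satisfiable. For each entity, draw an independent $\pi\sim\Pi$ and place the assignment of Lemma C.1(1) in every copy. Complement each copy according to its own fair coin. Conditional on $\pi$, the result is $(\eta,m/\ell)$-masked, and the conditions of Proposition 4.4 hold for $q$ interventions.

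Let $H$ be the algorithm's output for the first entity. With probability at least $0.6$,
$$1-\mathrm{wt}(y_H)-5\eta\le(2-\epsilon)\left(\tfrac12+4\eta\right).$$
In that case $y_H$ satisfies a fraction $2\,\mathrm{wt}(y_H)\ge\epsilon-26\eta>\eta$ of $\Psi$. If $\varphi$ is unsatisfiable, no assignment does so. We accept $\varphi$ exactly when $y_H$ satisfies more than an $\eta$ fraction of $\Psi$.

It remains to run this experiment without a witness. Each entity's interventions read $O(q)\le\ell$ bits of its proof. To answer a new query, repeatedly sample the joint distribution of all positions requested so far from that proof, until the sample matches the earlier answers. This gives exactly the right conditional distribution.

A history of answers that has probability $\rho$ costs $1/\rho$ trials in expectation. Once the other proofs and all coins are fixed, there are $2^{O(q)}$ possible histories for one proof. The total expected time is therefore $2^{O(q)}\ell^{O(1)}$. We stop and reject after one hundred times this bound, which costs at most $0.01$ in acceptance probability.

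For $q=O(\log n)$, this is a polynomial-time algorithm with one-sided error, so $\mathsf{NP}=\mathsf{RP}$. For $q\le n^c$, it takes time $2^{O(\ell^{1/4})}$. A 3CNF formula on $v$ variables without repeated clauses has $\ell=O(v^3\log v)$, so this is $2^{o(v)}$. ∎
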